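# A note on oracle paths of linear length in the proportional hazards model with many covariates

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Zou (2008) selected variables in the Cox model along a piecewise-linear path and proved an oracle property for a fixed number $p$ of covariates. We allow $p$ and the number $s$ of relevant covariates to grow, with $sp=O(n^{1-c})$ for any $c>0$. We assume finite follow-up, sub-Gaussian covariates, a coefficient vector of bounded norm, well-conditioned information and a minimal signal strength. We construct a randomized and corrected version of the path which has $O_P(p)$ vertices and costs $O_P(np^2)$ operations beyond the unpenalized fit. After $O_P(s)$ vertices it comes within $o_P(n^{-1/2})$ of the oracle estimator, and a stopping rule finds that vertex. We also determine what can happen without the two modifications. Without randomization, there are well-conditioned datasets whose paths have exponentially many knots. Without correction, for $p=o(n^{3/4})$ and a penalty in the analogue of Zou's range, the oracle property holds if and only if the gradient of the log-determinant of the information is $o(n^{1/2})$ in the relevant coordinates. This can fail when $p$ is of order $n^{1/2}$.

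*Some key words:* Adaptive lasso; Diverging dimension; Least-squares approximation; Oracle property; Partial likelihood; Path complexity.

## 1. INTRODUCTION

This note concerns variable selection in the Cox (1972) model when there are many covariates. The partial likelihood has been penalized by the lasso (Tibshirani, 1997), by concave penalties (Fan & Li, 2002) and by the adaptive lasso (Zhang & Lu, 2007). Bradic et al. (2011) and Fan et al. (2021) obtained oracle properties even for $p>n$, a range not treated here. These estimators are computed iteratively, and their paths are not piecewise linear.

Zou (2008) obtained a piecewise-linear path by expanding the log partial likelihood quadratically about its maximizer. Wang & Leng (2007) proposed the same approximation for general models, Leng & Li (2010) considered it in diverging dimension, and Wang et al. (2018) applied it to very large survival datasets. Zou's Theorem 1 gives the oracle property for fixed $p$. Its proof starts from the classical normal limit of the unpenalized estimator, which is unreliable when $p$ is large (Ye et al., 2022).

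The computational appeal of the method rests on the path having $O(p)$ knots, which is not automatic. Lasso paths can be exponentially long (Mairal & Yu, 2012). They are known to be short for noiseless sparse problems with incoherent designs (Donoho & Tsaig, 2008), and of polynomial length when noise is added to the whole design matrix (Li & Singer, 2018). We know of no earlier linear bound for general well-conditioned designs.

Can one path have both the oracle property and linear length when $p$ is nearly as large as $n$? Under Conditions 1–3 below we show that it can, for $sp=O(n^{1-c})$. The exponent is the best possible for a path that ends at the unpenalized estimator, since the partial likelihood has no unique maximizer when $p\geqslant n$. For the original estimator, with $p=o(n^{3/4})$ and a suitable penalty, we give a necessary and sufficient condition for the oracle property. The covariates may be non-Gaussian and nonlinearly dependent, and censoring may depend on all of them.

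## 2. BACKGROUND

The observations $(y_i,x_i,d_i)$ $(i=1,\ldots,n)$ are independent copies of $(y,x,d)$, whose law may depend on $n$. Here $y$ is the observed time, $x\in\mathbb R^p$, and $d=1$ indicates a failure. The failure time has hazard $h_0(t)\exp(\beta_0^{\mathrm T}x)$ and is independent of the censoring time given $x$. Follow-up ends at time 1. With $Y(t)=1(y\geqslant t)$, the negative log partial likelihood is

$$\ell(\beta)=\sum_{i=1}^n d_i\Big[\log\Big\{\sum_{j=1}^nY_j(y_i)\exp(\beta^{\mathrm T}x_j)\Big\}-\beta^{\mathrm T}x_i\Big].$$

Let $\hat\beta^{\mathrm C}$ be its minimizer and let $\hat I=\nabla^2\ell(\hat\beta^{\mathrm C})$. Write $\mathcal A=\{j:\beta_{0j}\neq0\}$, let $s$ be the size of $\mathcal A$, and put $\beta_*=\min_{j\in\mathcal A}|\beta_{0j}|$. The oracle estimator $\hat\beta^{\mathrm O}$ minimizes $\ell$ over vectors supported on $\mathcal A$. We use $|\cdot|$, $\|\cdot\|_\infty$ and $\|\cdot\|$ for the Euclidean, maximum and operator norms.

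Put $w=\exp(\beta_0^{\mathrm T}x)$ and $F(t)=\mathrm{pr}(y\leqslant t,d=1)$. Let $E_tf=E\{Y(t)wf\}/E\{Y(t)w\}$, with associated covariance $\mathrm{cov}_t$. Define

$$I=\int_0^1\mathrm{cov}_t(x)\,dF(t),\qquad b=\int_0^1\mathrm{cov}_t\big\{x,\;(x-E_tx)^{\mathrm T}I^{-1}(x-E_tx)\big\}\,dF(t).\tag{1}$$

Thus $I$ is the information per subject, and $b$ is the covariance within risk sets between the covariates and the leverage. Equivalently, $b$ is the gradient of $\log\det I$ with respect to the coefficient vector in $w$, with the law of the data held fixed. A gradient of this kind also appears in Firth's (1993) adjustment.

We say that $\hat\beta$ has the *oracle property* if its support equals $\mathcal A$ with probability tending to one and, for every sequence of unit vectors $a\in\mathbb R^s$,

$$n^{1/2}a^{\mathrm T}I_{\mathcal{AA}}^{1/2}(\hat\beta-\beta_0)_{\mathcal A}\to N(0,1)$$

in distribution.

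## 3. THE CORRECTED ADAPTIVE SHRINKAGE PATH

### 3·1. Main idea

Fix $\gamma>0$ and $\eta\in[0,1]$. Let $\zeta_j=1+\eta V_j$, where the $V_j$ are standard exponential variables, independent of each other and of the data. Define

$$\hat\beta^{\mathrm E}(\lambda)=\arg\min_\beta\Big\{\frac12(\beta-\hat\beta^{\mathrm C})^{\mathrm T}\hat I(\beta-\hat\beta^{\mathrm C})+\lambda\sum_{j=1}^p\zeta_j\frac{|\beta_j|}{|\hat\beta_j^{\mathrm C}|^\gamma}\Big\},\tag{2}$$

where a coordinate with $\hat\beta^{\mathrm C}_j=0$ is held at zero. The case $\eta=0$ is the estimator of Zou (2008). For $\gamma\ne1$, taking $\eta>0$ amounts to applying that estimator after a random change in the units of the covariates.

The random factors control the length of the path. Meinshausen & Bühlmann (2010) used random lasso weights for a different purpose, and Kelner & Spielman (2006) used exponential perturbations of constraints to bound the length of simplex paths.

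Our second modification concerns bias. At $\beta_0$, the gradient of the quadratic in (2) differs from that of $\ell$ by a term whose leading part is $-b/2$. This can be of order $p$, whereas a coordinate of the score is of order $n^{1/2}$. We therefore apply a few Newton-type steps to every model on the path, always with the same matrix $\hat I$. Related devices are one-step estimation (Bickel, 1975), refitting along a path (Efron et al., 2004) and corrector steps (Park & Hastie, 2007). Because only $O(p)$ models are visited, correcting all of them has the same order of cost as forming $\hat I$ once.

### 3·2. Computing the path

Fix an integer $k\geqslant1$.

*Step 1.* Given $\hat\beta^{\mathrm C}$, form $\hat I$ and draw $\zeta_1,\ldots,\zeta_p$.

*Step 2.* Follow the solution of (2) from $\lambda=\infty$ to $\lambda=0$ by the lasso version of least-angle regression. Record the supports $S_0=\emptyset,S_1,\ldots,S_N$ on its successive linear pieces.

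*Step 3.* For each $S=S_m$, minimize the quadratic term of (2) over vectors supported on $S$.

*Step 4.* Starting from that minimizer, apply the update $\beta_S\leftarrow\beta_S-\hat I_{SS}^{-1}\{\nabla\ell(\beta)\}_S$ a total of $k$ times. Call the result $\hat\beta^{(m)}$.

The *corrected path* is the polygonal line with vertices $\hat\beta^{(0)}=0,\hat\beta^{(1)},\ldots,\hat\beta^{(N)}=\hat\beta^{\mathrm C}$. Here $N$ is the number of knots of (2), that is, of values $\lambda>0$ at which the sign vector of the solution changes. The first theorem needs no model assumptions.

**THEOREM 1.** (a) *Let $\gamma,\eta\in(0,1]$. Consider any dataset for which $\hat\beta^{\mathrm C}$ exists and $\hat I$ is positive definite, with condition number $\chi$. Almost surely only one variable changes status at each knot, and*

$$E(N\mid\text{data})\leqslant C\chi^2p/(\gamma\eta),$$

*where $C$ is an absolute constant.*

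(b) *Let $\eta=0$. For every $m\geqslant1$ there is a dataset with $p=6m+2$, and with $\chi$ bounded by an absolute constant, such that $N\geqslant2^m-1$ for every $\gamma>0$.*

The order $p$ in part (a) is optimal, since each nonzero coordinate of $\hat\beta^{\mathrm C}$ must enter at a knot of its own. Part (b) is a worst-case statement: good conditioning alone does not make the original path short.

### 3·3. Asymptotic theory

The constants $C_0<\infty$ and $c\in(0,1)$ below do not depend on $n$. Put $\omega=\{(\log p)/n\}^{1/2}+p/n$.

*Condition 1.* We have $\int_0^1h_0(t)\,dt\leqslant C_0$ and $\mathrm{pr}(y\geqslant1)\geqslant1/C_0$.

*Condition 2.* For all unit vectors $v$, $E\exp\{(v^{\mathrm T}x)^2/C_0\}\leqslant2$. Also $|\beta_0|\leqslant C_0$, and the eigenvalues of $I$ are at least $1/C_0$.

*Condition 3.* We have $1\leqslant s<p$, $sp=O(n^{1-c})$ and $s^{1/2}(\omega/\beta_*)^\gamma\to0$.

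We begin with the uncorrected estimator, which includes that of Zou.

**THEOREM 2.** *Assume Conditions 1–3, and fix $\gamma>0$ and $\eta\in[0,1]$. Suppose that*

$$\frac{\lambda_n}{n\omega^{1+\gamma}}\to\infty,\qquad\frac{s^{1/2}\lambda_n}{n\beta_*^{1+\gamma}}\to0.\tag{3}$$

(a) *With probability tending to one, $\hat\beta^{\mathrm E}(\lambda_n)$ has support $\mathcal A$, and the support of $\hat\beta^{\mathrm E}(\lambda)$ is contained in $\mathcal A$ for all $\lambda\geqslant\lambda_n$.*

(b) *Suppose also that*

$$s^{1/2}\lambda_n/(n^{1/2}\beta_*^\gamma)\to0.\tag{4}$$

*Then, for every sequence of unit vectors $a$,*

$$n^{1/2}a^{\mathrm T}I_{\mathcal{AA}}^{1/2}\{\hat\beta^{\mathrm E}(\lambda_n)-\beta_0\}_{\mathcal A}=Z_n+\frac{a^{\mathrm T}I_{\mathcal{AA}}^{-1/2}b_{\mathcal A}}{2n^{1/2}}+O_P\Big(\frac{p^2}{n^{3/2}}\Big)+o_P\Big(1+\frac{|b_{\mathcal A}|}{n^{1/2}}\Big),\tag{5}$$

*where $Z_n\to N(0,1)$ in distribution. If $p=o(n^{3/4})$, then $\hat\beta^{\mathrm E}(\lambda_n)$ has the oracle property if and only if $|b_{\mathcal A}|=o(n^{1/2})$.*

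Condition 3 ensures that (3) can be met. If $s$ and $\beta_*$ are fixed and $\gamma\geqslant1$, then (3) and (4) are compatible for all $p=o(n^{3/4})$. If $p$ and $\beta_0$ are fixed, they reduce to Zou's conditions $\lambda_nn^{(\gamma-1)/2}\to\infty$ and $\lambda_nn^{-1/2}\to0$, and $b$ is bounded. We then recover the conclusions of his theorem, although our sampling assumptions are more specific than those of Andersen & Gill (1982), which he used.

For the corrected path, the requirement on $b_{\mathcal A}$ and the restriction $p=o(n^{3/4})$ both disappear.

**THEOREM 3.** *Assume Conditions 1–3. Fix $\gamma,\eta\in(0,1]$ and an integer $k\geqslant1$ with $k+2>1/c$.*

(a) *The corrected path has $O_P(p)$ vertices. Given $\hat\beta^{\mathrm C}$ and the ordering of the times, Steps 1–4 take $O_P(np^2)$ operations.*

(b) *With probability tending to one, some $S_m$ equals $\mathcal A$ and all earlier supports are subsets of $\mathcal A$. The first such index $m_*$ is $O_P(s)$, and*

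$$|\hat\beta^{(m_*)}-\hat\beta^{\mathrm O}|=o_P(n^{-1/2}).$$

*Moreover, $\hat\beta^{(m_*)}$ has the oracle property.*

All proofs are in the Appendix.

### 3·4. Tuning

The oracle vertex can be recognized from its score. Let

$$\hat m=\min\{m:\|\nabla\ell(\hat\beta^{(m)})\|_\infty\leqslant n^{1/2}\tau_n\}.$$

The set is not empty, since the score vanishes at the last vertex.

**THEOREM 4.** *Under the assumptions of Theorem 3, suppose that $(\log p)^{1/2}=o(\tau_n)$, $\tau_n\leqslant\log n$ and $\tau_n=o\{\beta_*(n/s)^{1/2}\}$. Then $\mathrm{pr}(\hat m=m_*)\to1$, so $\hat\beta^{(\hat m)}$ has the oracle property.*

Such thresholds exist under Condition 3, because $\gamma\leqslant1$. If $\beta_*$ is bounded away from zero, one may take $\tau_n=\log n$.

## 4. EXAMPLES

The following examples evaluate the criterion of Theorem 2 analytically; we report no simulations.

### 4·1. A design with unequal variances

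Let $x_1$ be Bernoulli with mean $1/2$, let $\beta_0=(1,0,\ldots,0)^{\mathrm T}$ and $h_0=1$, and censor only at time 1. Let $z_2,\ldots,z_p$ be independent symmetric random signs, independent of $x_1$. Put $x_j=(1+x_1)^{1/2}z_j$ for $2\leqslant j\leqslant q+1$, where $1\leqslant q<p$, and $x_j=z_j$ for the remaining $j$.

Conditions 1 and 2 hold, $I$ is diagonal, and $I_{11}$ and $I_{22}$ are positive constants. Since $x_j^2=1+x_1$ for $q$ of the irrelevant covariates, (1) gives

$$b_1=qI_{11}/I_{22}+O(1).$$

Take $\gamma=1$, $p=o(n^{3/4})$ and $\lambda_n$ satisfying (3) and (4). The uncorrected estimator then has the oracle property if and only if $q=o(n^{1/2})$. In particular, it can fail with $p$ of order $n^{1/2}$, although it selects the right model. Theorems 3 and 4 apply for every $q$ and all $p=O(n^{1-c})$.

### 4·2. Designs with constant residual variance

Suppose that Conditions 1–3 hold and $x_{\mathcal A^c}=\Gamma x_{\mathcal A}+z$, where $z$ has constant conditional mean and covariance given $x_{\mathcal A}$ and the censoring time. Leverage is invariant under invertible linear transformations, so $b_{\mathcal A}$ may be computed from $(x_{\mathcal A},z)$.

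Under $E_t$, the first two moments of $z$ given $x_{\mathcal A}$ are still constant. Hence the information is block diagonal, and the contribution of $z$ to the leverage is uncorrelated with $x_{\mathcal A}$. The remaining contribution gives $|b_{\mathcal A}|=O(s)=o(n^{1/2})$. The criterion therefore holds without any further assumption on the shape of the distribution.

## APPENDIX

### *Length of the path*

*Proof of Theorem 1(a).* We prove a slightly more general statement. Let $H$ have eigenvalues in $[1,\chi]$, which can be arranged by rescaling $\lambda$. Let $z$ have nonzero entries and let $1/2\leqslant a_j|z_j|^\gamma\leqslant2$. Let $\beta(\lambda)$ minimize

$$\tfrac12(\beta-z)^{\mathrm T}H(\beta-z)+\lambda\sum_ja_j\zeta_j|\beta_j|.\tag{A1}$$

Put $r=H(z-\beta)$ and $g=r/\lambda$. The optimality conditions are $|g_j|\leqslant a_j\zeta_j$, with $g_j=a_j\zeta_j\,\mathrm{sgn}(\beta_j)$ if $\beta_j\ne0$. The path is continuous and has finitely many linear pieces. At a knot some $j$ is *critical*, meaning that $\beta_j=0$ and $|g_j|=a_j\zeta_j$.

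Fix the support $S$ and the signs on an adjacent piece. Criticality of $j$ is then an equation $\alpha_j=\lambda l_j(\zeta)$, with $\alpha_j$ constant and $l_j$ linear. For $j\in S$ these forms are the rows of a nonsingular matrix acting on $\zeta_S$. For $j\notin S$, the form involves only $\zeta_S$ and $\zeta_j$, the latter with nonzero coefficient. The forms are thus linearly independent, and two simultaneous equations confine $\zeta$ to a hyperplane. This has probability zero, which proves the first assertion.

Let $g^{(j)}(\lambda)$ be the value of $g_j$ in the problem constrained by $\beta_j=0$. It does not depend on $\zeta_j$. If $j$ is critical then $|g^{(j)}|=a_j\zeta_j$. If $|g^{(j)}(\lambda)|<a_j\zeta_j$, the constrained and unconstrained solutions agree near $\lambda$. The density of $a_j\zeta_j$ is

$$f_j(u)=(\eta a_j)^{-1}1(u\geqslant a_j)\,\mathrm{pr}(a_j\zeta_j>u).$$

By change of variables on each monotone piece of $|g^{(j)}|$, the expected number of solutions of $|g^{(j)}(\lambda)|=a_j\zeta_j$, given the other factors, is $\int f_j(|g^{(j)}|)\,|dg^{(j)}/d\lambda|\,d\lambda$. Therefore

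$$EN\leqslant\frac1\eta\,E\int_0^\infty\sum_{j\in J(\lambda)}\frac{|g_j'(\lambda)|}{a_j}\,d\lambda,\qquad J(\lambda)=\{j:\beta_j=0,\ |g_j|\geqslant a_j\}.\tag{A2}$$

Put $D^2=(z-\beta)^{\mathrm T}H(z-\beta)$, so that $|z-\beta|\leqslant D$ and $|r|\leqslant\chi^{1/2}D$. On a piece with support $S$, we have $-\lambda^2g'=r-H_{\cdot S}H_{SS}^{-1}r_S$. This is an orthogonal projection of $r$ for the inner product defined by $H^{-1}$, so $|g'|\leqslant\chi^{1/2}D/\lambda^2$.

Let $t=\lambda^{1/(1+\gamma)}$ and $j\in J$. If $|z_j|\geqslant t$, then $|z_j|^\gamma\leqslant t^{\gamma-1}|z_j-\beta_j|$, because $\gamma\leqslant1$. Otherwise $|r_j|\geqslant\lambda a_j\geqslant t/2$, so $|z_j|^\gamma\leqslant2t^{\gamma-1}|r_j|$. Hence $(\sum_Ja_j^{-2})^{1/2}\leqslant C\chi^{1/2}t^{\gamma-1}D$. By the Cauchy–Schwarz inequality, the integrand in (A2) is at most $C\chi D^2/(t^2\lambda)$.

Since $\beta_jr_j\geqslant0$,

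$$D^2=\sum_j(z_j-\beta_j)r_j\leqslant D\Big(\sum_{|z_j|>t}\lambda^2a_j^2\zeta_j^2\Big)^{1/2}+\chi^{1/2}D\Big(\sum_{|z_j|\leqslant t}z_j^2\Big)^{1/2}.$$

It follows that

$$ED^2/t^2\leqslant C\chi\sum_j\min\{(|z_j|/t)^2,(t/|z_j|)^{2\gamma}\}.$$

Each summand has integral $(1+\gamma)^2/(2\gamma)\leqslant2/\gamma$ against $d\lambda/\lambda$. Substitution in (A2) proves the bound. □

*Proof of Theorem 1(b).* We embed an iterated tent map in the path; Telgarsky (2016) used such maps to produce oscillation in neural networks. Fix a small absolute constant $\rho>0$ and put $t_l=(\rho/4)^l/16$. For $u=(u_0,u_1,u_1',\ldots,u_m,u_m')$, write $o_0=u_0$ and $o_l=u_l-2u_l'$. Define a symmetric matrix $M$ and a vector $q$ by

$$\tfrac12u^{\mathrm T}Mu-q^{\mathrm T}u=2u_0^2-4u_0+\sum_{l=1}^m\big\{\tfrac12(u_l^2+u_l'^2)-\rho o_{l-1}(u_l+u_l')+8t_lu_l+16t_lu_l'\big\}.$$

The matrix $M$ is banded and within $O(\rho)$ of $\mathrm{diag}(4,1,\ldots,1)$. For $2\leqslant\lambda\leqslant4$, let $u(\lambda)$ minimize this function plus $\lambda u_0$ over $u\geqslant0$. It is the unique solution of

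$$u_0=(4-\lambda+f_0)/4,\quad u_l=(\rho o_{l-1}-8t_l+f_l)_+,\quad u_l'=(\rho o_{l-1}-16t_l-2f_l)_+,$$

where $f_l=\rho(u_{l+1}+u_{l+1}')$ and $f_m=0$.

Consider the compact convex set on which $0\leqslant u_l,u_l'\leqslant32t_l$ and $o_l\leqslant9t_l$ for all $l$. There $0\leqslant f_l\leqslant16\rho^2t_l$. For $l\geqslant1$, the right-hand sides therefore give a value of $o_l/t_l$ within $80\rho^2\leqslant1$ of $T(o_{l-1}/t_{l-1})$, where

$$T(v)=4(v-2)_+-8(v-4)_+\leqslant8.$$

They also give $u_l,u_l'\leqslant29t_l$ and $u_0\leqslant9t_0$. The set is thus mapped into itself, and by Brouwer's theorem it contains $u(\lambda)$.

Now $o_0/t_0\geqslant6$ at $\lambda=2$ and $o_0/t_0\leqslant1$ at $\lambda=4$. Also $T\leqslant0$ outside $(2,6)$, and $T(4)=8$. By induction and the intermediate value theorem, there are $2^l+1$ increasing values of $\lambda$ at which $o_l/t_l$ alternates between being at most 1 and at least 6. Hence $u(\lambda)$ changes slope at least $2^m-1$ times.

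Index the coordinates of $u$ by $j=0,\ldots,2m$ and put $h=M\mathbf 1-q$. Then $h_0=O(\rho)$, and $h_j=1+O(\rho)$ for $j\ne0$. Add a coordinate $j^-$ for each $j$, and a coordinate $j^+$ for each $j\neq0$. Define $H$, of order $6m+2$, by

$$v^{\mathrm T}Hv=\sum_{i,j}M_{ij}v_iv_j+\sum_j\big(\tfrac32v_{j^-}^2-2h_jv_jv_{j^-}\big)+4\sum_{j\ne0}(v_j+v_{j^+})^2.$$

It is within $O(\rho)$ of a block-diagonal matrix with fixed positive definite blocks, so its condition number is bounded.

In (A1) take $z=\mathbf 1$ and unit weights. Set $\beta_j=u_j(\lambda)$, $\beta_{j^-}=0$ and $\beta_{j^+}=2-u_j(\lambda)-\lambda/4>0$. Then

$$r_0=r_{j^+}=\lambda,\qquad|r_{j^-}|=|3/2-h_j(1-u_j)|<2,\qquad r_j=\lambda+(q-Mu)_j\quad(j\neq0).$$

For $j\ne0$, the term $(q-Mu)_j$ is nonpositive, is $O(\rho)$, and vanishes if $u_j>0$. The optimality conditions hold, so the path has at least $2^m-1$ knots.

Finally, take any dataset with $6m+2$ covariates, $\hat\beta^{\mathrm C}\ne0$ and $\hat I$ positive definite. An invertible linear transformation of the covariates makes $\hat\beta^{\mathrm C}=\mathbf 1$ and $\hat I$ proportional to $H$. □

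### *Expansions of the partial likelihood*

Lemmas A1–A4 use only Conditions 1 and 2 and $p=O(n^{1-c})$. Put

$$\epsilon^2=p/n+n^{-1/2}.$$

We write $\tilde O(a_n)$ for a quantity that is $O_P(n^\iota a_n)$ for every $\iota>0$. Thus $\tilde O(\epsilon^\alpha)=o_P(1)$ for every $\alpha>0$. Let $X$ be the design matrix, and let $P_n$ and $P$ denote empirical and population averages.

All moments of $w$ and $1/w$ are bounded, so $\max_iw_i=\tilde O(1)$ and $E\{Y(1)w\}$ is bounded away from zero. We work on the event $P_n\{Y(1)w\}\geqslant1/C$, $P_nw\leqslant C$, whose probability tends to one.

For $f\in\mathbb R^n$, let $L(f)$ be the negative log partial likelihood at the linear predictor $X\beta_0+f$, and put $\|f\|_m=(P_nw|f|^m)^{1/m}$. For $r\geqslant2$ define

$$K^f(f_1,\ldots,f_r)=n^{-1}\nabla^rL(f)[f_1,\ldots,f_r],\qquad K=K^0.$$

This is the joint cumulant of $f_1,\ldots,f_r$ under weights proportional to $Y_i(t)w_ie^{f_i}$, integrated against the empirical version $F_n$ of $F$. An argument $v\in\mathbb R^p$ stands for $Xv$. Let $\kappa(v_1,\ldots,v_r)$ be the corresponding population multilinear form, built from $E_t$ and $F$. It has bounded norm, and $\kappa(v_1,v_2)=v_1^{\mathrm T}Iv_2$.

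Cumulants are sums of products of moments. Hölder's inequality therefore gives

$$|K^f(f_1,\ldots,f_r)|\leqslant C\prod_j\|f_j\|_{m_j}\qquad\Big(\|f\|_\infty\leqslant1,\ \sum_j1/m_j\leqslant1\Big).\tag{A3}$$

The same product bounds the total variation in $t$ of the cumulant, because the variation of $P_n\{Y(t)w\phi\}$ is at most $P_nw|\phi|$. By integration by parts, replacing $F_n$ by $F$ in $K$ causes an error of at most

$$O_P(n^{-1/2})\prod_j\|f_j\|_{m_j},\tag{A4}$$

uniformly in the arguments.

**LEMMA A1.** *We have $\|X\|=O_P(n^{1/2})$ and $\sup_{|v|=1}\|Xv\|_2=O_P(1)$. For bounded deterministic $u$,*

$$\|K(\cdot,\cdot)-I\|+\|K(u,\cdot,\cdot)-\kappa(u,\cdot,\cdot)\|=O_P(\epsilon).$$

*Proof.* Let $\phi$ be a function of one observation with bounded moments of every order. We claim that $\|(P_n-P)\phi xx^{\mathrm T}\|$ is $O(\epsilon)$ in every $L^m$.

For unit $v$ and $r\geqslant2$, the $r$th absolute moment of $\phi1(|\phi|\leqslant1/\epsilon)(v^{\mathrm T}x)^2$ is at most $C^rr!\,\epsilon^{2-r}$. Bernstein's inequality on a $1/4$-net of size $9^p$ bounds the truncated part by

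$$C[\{(p+z)/n\}^{1/2}+(p+z)/(n\epsilon)]$$

with probability at least $1-2e^{-z}$. The remaining part has $L^m$ norm $O(p\epsilon^r)$ for every $r$. This proves the claim.

Apply the claim with a constant coordinate appended to $x$, taking $\phi=1$, $Y(t)w$ and $Y(t)w\,u^{\mathrm T}x$. All the empirical moments involved are then within $O(\epsilon)$ of their expectations in every $L^m$, uniformly in $t$. Integrate against $F$ and use (A4), whose contribution is $\tilde O(n^{-1/2})=O_P(\epsilon)$. □

Together with (A3), this gives, uniformly over $\|Xv\|_\infty\leqslant1$,

$$\|n^{-1}\nabla^2\ell(\beta_0+v)-I\|\leqslant O_P(1)(\epsilon+\|Xv\|_\infty).\tag{A5}$$

Let $M_i(t)$ be the counting-process martingale of subject $i$. Define

$$U=-n^{-1}\nabla\ell(\beta_0),\qquad\xi_i=I^{-1}\int_0^1(x_i-E_tx)\,dM_i(t),\qquad\bar\xi=P_n\xi.$$

The $\xi_i$ are independent, with mean zero and covariance $I^{-1}$. The difference $I\bar\xi-U$ is the integral of $P_n\{Y(t)w(x-E_tx)\}/P_n\{Y(t)w\}$ against $n^{-1}\sum_idM_i$. After inserting the predictable indicator of $P_n\{Y(t)w\}\geqslant1/C$, the martingale isometry bounds its second moment by $Cp/n^2$. Hence

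$$|U-I\bar\xi|=O_P(\epsilon n^{-1/2})=O_P(\epsilon^3).\tag{A6}$$

Call a random vector *regular* if its projections on unit vectors have uniformly bounded moments of each order. Its norm is then $O(p^{1/2})$ in every $L^m$. The vectors $x$ and $\xi$ are regular, and so is $n^{1/2}\bar\xi$, by the Marcinkiewicz–Zygmund inequality.

Put $\bar\xi^{(i)}=\bar\xi-\xi_i/n$. If $a_i$ is a regular function of observation $i$, then $a_i^{\mathrm T}\bar\xi^{(i)}=O(\epsilon)$ and $a_i^{\mathrm T}\xi_i/n=O(\epsilon^2)$ in every $L^m$. For a deterministic $p\times p$ matrix $B$ of bounded norm, we obtain the first two of the bounds

$$\|XB\bar\xi\|_m=O_P(\epsilon),\qquad\|XB\bar\xi\|_\infty=\tilde O(\epsilon),\qquad\|B\bar\xi\|_\infty=O_P[\{(\log p)/n\}^{1/2}].\tag{A7}$$

The third follows from symmetrization and Hoeffding's inequality, since $E\max_jP_n(B\xi)_j^2\leqslant C+C(p/n)^{1/2}$.

**LEMMA A2.** *Evaluate $K$ and $\kappa$ at arguments each of which is either bounded and deterministic, or of the form $B\bar\xi$ with $B$ as above. Suppose that $j\in\{2,3\}$ arguments are of the second kind. Then $K-\kappa=O_P(\epsilon^4)$. If $j=3$, then $\kappa=O_P(\epsilon^4)$. If $j=2$, then $\kappa-E\kappa=O_P(\epsilon n^{-1/2})$.*

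*Proof.* Let $\phi$ have bounded moments and let $a_1,\ldots,a_j$ be regular functions of one observation. For fixed $v$, let $f_i(v)$ be the value of $\phi\prod_{l\leqslant j}a_l^{\mathrm T}v$ at observation $i$, minus its expectation. We first show that

$$n^{-1}\sum_if_i(\bar\xi)=O(\epsilon^4)\quad\text{in }L^2\qquad(j=2,3).\tag{A8}$$

Put $G_i=f_i(\bar\xi^{(i)})$ and, for $l\neq i$, $G_i^l=f_i(\bar\xi^{(i)}-\xi_l/n)$. Both are centred given the observations other than $i$, and $G_i^l$ does not involve observation $l$. Hence

$$EG_iG_l=E(G_i-G_i^l)(G_l-G_l^i).$$

In $L^2$, we have $G_i=O(\epsilon^j)$ and $G_i-G_i^l=O(\epsilon^{j-1}p^{1/2}/n)$. It follows that $n^{-1}\sum_iG_i=O(\epsilon^jn^{-1/2})=O(\epsilon^4)$.

Restoring $\xi_i/n$ changes each summand by $O(\epsilon^{j+1})$, which settles $j=3$. For $j=2$, the average change is $\bar\xi^{\mathrm T}P_n\psi+O(\epsilon^4)$, where

$$\psi=\phi\{(a_1^{\mathrm T}\xi)a_2+(a_2^{\mathrm T}\xi)a_1\}/n.$$

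Since $\psi/\epsilon^2$ is regular, $\bar\xi^{\mathrm T}P\psi=O(\epsilon^2n^{-1/2})$ and $|\bar\xi|\,|(P_n-P)\psi|=O(\epsilon^4)$. This proves (A8).

Replace $F_n$ by $F$, at cost $O_P(\epsilon^4)$, and expand both cumulants into products of moments. In every $L^m$, a moment containing $r$ random arguments is $O(\epsilon^r)$. A moment containing exactly one is in fact $O(\epsilon^2)$, because $\bar\xi^{\mathrm T}P(\phi a_1)=O(n^{-1/2})$ and $\bar\xi^{\mathrm T}(P_n-P)(\phi a_1)=O(\epsilon^2)$. Every product that separates the random arguments is therefore $O(\epsilon^4)$.

In each remaining product, one moment contains all the random arguments and is covered by (A8). The other moments have sampling error $O(n^{-1/2})$. These bounds are uniform in $t$, and integration gives $K-\kappa=O_P(\epsilon^4)$.

Finally, $\kappa$ is a form of degree $j$ in $\bar\xi$ with bounded norm. Replacing $\bar\xi$ by $\bar\xi^{(i)}$ changes it by $O(\epsilon^{j-1}/n)$ in $L^2$; for the term linear in $\xi_i$ this follows from independence and regularity. The Efron–Stein inequality gives standard deviation $O(\epsilon^{j-1}n^{-1/2})$. For $j=3$, the mean is $O(p^{3/2}/n^2)=O(\epsilon^4)$. □

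**LEMMA A3.** *With probability tending to one, $\hat\beta^{\mathrm C}$ exists and is unique. Moreover, $\delta=\hat\beta^{\mathrm C}-\beta_0$ satisfies*

$$\|X\delta\|_\infty=\tilde O(\epsilon),\qquad\|X\delta\|_m=O_P(\epsilon)\quad(2\leqslant m<\infty),\qquad|\delta-\bar\xi|=O_P(\epsilon^2).$$

*Proof.* We apply a leave-one-out argument, in the spirit of El Karoui et al. (2013), to a truncated score equation. Let $L_0=L$, let $L_i$ omit subject $i$, and put $W_i=\nabla^2L_i(0)$. Let $[f]$ denote $f$ with its coordinates truncated to $[-\epsilon^{1/2},\epsilon^{1/2}]$. Define

$$g_i(f)=\nabla L_i([f])+W_i(f-[f]),\qquad\Psi_i(v)=n^{-1}X^{\mathrm T}g_i(Xv).$$

All the following bounds are uniform in $i$.

At the predictor $X\beta_0+[f]$, each risk-set probability is $\tilde O(n^{-1})$, and deleting subject $i$ changes the others by $\tilde O(n^{-2})$. Thus $\nabla L_0([f])-\nabla L_i([f])$ has $i$th coordinate $\tilde O(1)$ and other coordinates $\tilde O(n^{-1})$. Likewise $W_0-W_i$ has $(i,i)$ entry $\tilde O(1)$, and its other entries together have Frobenius norm $\tilde O(n^{-1/2})$. Hence, uniformly in $f$,

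$$|g_0(f)-g_i(f)|\leqslant\tilde O(1)(1+|f_i|+n^{-1/2}|f|).\tag{A9}$$

Since $\max_i|x_i|=\tilde O(p^{1/2})$, Lemma A1 also gives $\|n^{-1}X^{\mathrm T}W_iX-I\|=o_P(1)$.

Inequality (A3) applies equally to $L_i$. It shows that $g_i(f)-W_if$ has Lipschitz constant $\tilde O(\epsilon^{1/2})$. Consequently $\Psi_i(v)-Iv$ has Lipschitz constant $o_P(1)$. By the contraction theorem, with probability tending to one each $\Psi_i$ has a unique zero $\delta_i$, and

$$|v-\delta_i|\leqslant C|\Psi_i(v)|\quad\text{for all }v.$$

Taking $v=0$ and using (A6) and (A9) gives $\max_i|\delta_i|=O_P(\epsilon)$.

Set $\delta_i=0$ when $\Psi_i$ has no unique zero. For $i\geqslant1$, $\delta_i$ is then independent of $x_i$, so $\max_i|x_i^{\mathrm T}\delta_i|=\tilde O(\epsilon)$ by Condition 2. Now (A9) yields

$$|\delta_i-\delta_0|\leqslant C|\Psi_0(\delta_i)-\Psi_i(\delta_i)|=\tilde O(n^{-1/2}).$$

Thus $\|X\delta_0\|_\infty=\tilde O(\epsilon)$, and with probability tending to one the truncation is inactive at $\delta_0$. By convexity and (A5), $\beta_0+\delta_0$ is then the unique minimizer of $\ell$.

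The score equation, (A5) and (A6) give $|\delta-\bar\xi|=\tilde O(\epsilon^2)$. Interpolation between $\|\cdot\|_2$ and $\|\cdot\|_\infty$ gives $\|X(\delta-\bar\xi)\|_m=\tilde O(\epsilon^{1+2/m})$, so $\|X\delta\|_m=O_P(\epsilon)$. Taylor's formula and (A3), with exponents $(2,4,4)$, now give $|U-K(\cdot,\delta)|=O_P(\epsilon^2)$. Lemma A1 and (A6) complete the proof. □

**LEMMA A4.** *Let $\hat H=\hat I/n$ and $R=\hat H\delta-U$. Then $\|\hat H-I\|=\tilde O(\epsilon)$ and $|R|=O_P(\epsilon^2)$. For bounded deterministic $u$,*

$$u^{\mathrm T}R=u^{\mathrm T}b/(2n)+O_P(\epsilon^4+\epsilon n^{-1/2}).$$

*Proof.* The first assertion follows from (A5). Since the score vanishes at $\beta_0+\delta$, integration by parts gives, for any $u$,

$$u^{\mathrm T}R=\int_0^1\theta K^{\theta X\delta}(u,\delta,\delta)\,d\theta.$$

By (A3), $|R|=O_P(\epsilon^2)$, and for bounded deterministic $u$,

$$u^{\mathrm T}R=\tfrac12K(u,\delta,\delta)+\tfrac13K(u,\delta,\delta,\delta)+O_P(\epsilon^4).$$

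Put $e=\delta-\bar\xi$. Replacing $\delta$ by $\bar\xi$ in the second term costs $O_P(\epsilon^4)$, by (A3) with exponent 2 on $e$ and 6 on the other arguments. That term is therefore $O_P(\epsilon^4)$ by Lemma A2. Lemmas A1 and A2 also give

$$K(u,\delta,\delta)=\kappa(u,\bar\xi,\bar\xi)+2\kappa(u,\bar\xi,e)+O_P(\epsilon^4).$$

Let $T_u$ be the matrix of $\kappa(u,\cdot,\cdot)$. The first term on the right has mean $\mathrm{tr}(T_uI^{-1})/n=u^{\mathrm T}b/n$ and fluctuation $O_P(\epsilon n^{-1/2})$.

The second term is $2h^{\mathrm T}Ie$, where $h=I^{-1}T_u\bar\xi$. Taking the inner product of the score equation with $h$ gives

$$h^{\mathrm T}U=K(h,\bar\xi)+K(h,e)+\tfrac12K(h,\delta,\delta)+O_P(\epsilon^4).$$

Up to errors $O_P(\epsilon^4)$, the left side is $h^{\mathrm T}I\bar\xi$ by (A6), and so is $K(h,\bar\xi)$ by Lemma A2. To the same accuracy, $K(h,e)=h^{\mathrm T}Ie$ by Lemma A1. Finally, $K(h,\delta,\delta)=K(h,\bar\xi,\bar\xi)+O_P(\epsilon^4)=O_P(\epsilon^4)$ by (A3) and Lemma A2. Hence $h^{\mathrm T}Ie=O_P(\epsilon^4)$. □

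### *Selection and efficiency*

Condition 3 implies $s=O\{n^{(1-c)/2}\}$ and $\tilde O(s^{1/2}\epsilon)=o_P(1)$. Also $\epsilon^2=O(\omega)$ and $|U_{\mathcal A}|=O_P\{(s/n)^{1/2}\}$. Vector remainders below are measured in Euclidean norm.

*Proof of Theorem 2.* Let $\beta^\circ$ minimize the quadratic term in (2) over vectors supported on $\mathcal A$. Then $(\beta^\circ-\beta_0)_{\mathcal A}=\hat H_{\mathcal{AA}}^{-1}(U+R)_{\mathcal A}$, so

$$(\beta^\circ-\beta_0)_{\mathcal A}=I_{\mathcal{AA}}^{-1}(I\bar\xi+R)_{\mathcal A}+o_P(n^{-1/2})+\tilde O(\epsilon)|R_{\mathcal A}|.\tag{A10}$$

Each of $\delta$, $\beta^\circ-\beta_0$ and $\hat H(\hat\beta^{\mathrm C}-\beta^\circ)=U+R-\hat H(\beta^\circ-\beta_0)$ therefore has the form $B\bar\xi+O_P(\epsilon^2)$. By (A7), all three have maximum norm $O_P(\omega)=o_P(\beta_*)$.

Let $\beta(\lambda)$ minimize (2) over vectors supported on $\mathcal A$. Its optimality conditions and $\sum_{j\in\mathcal A}\zeta_j^2=O_P(s)$ give, uniformly in $\lambda$,

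$$|\beta(\lambda)-\beta^\circ|\leqslant O_P(1)\,s^{1/2}\lambda/(n\beta_*^\gamma).\tag{A11}$$

Hence

$$\max_{j\notin\mathcal A}|\hat\beta_j^{\mathrm C}|^\gamma\,\big|[\hat H\{\hat\beta^{\mathrm C}-\beta(\lambda)\}]_j\big|\leqslant O_P(\omega^{1+\gamma})+O_P\{s^{1/2}(\omega/\beta_*)^\gamma\}\lambda/n.$$

With probability tending to one this is less than $\lambda/n$ for all $\lambda\geqslant\lambda_n$. Since $\zeta_j\geqslant1$, it follows that $\hat\beta^{\mathrm E}(\lambda)=\beta(\lambda)$ on that range. At $\lambda_n$, the bound (A11) is $o_P(\beta_*)$. This proves (a).

Lemma A4 holds for every deterministic sequence of unit vectors, and hence uniformly over them. We may therefore apply it to an independent vector $u$ uniformly distributed on the unit sphere of $\mathbb R^{\mathcal A}$. For any fixed $v$, the probability that $|u^{\mathrm T}v|\geqslant|v|/(2s^{1/2})$ is bounded below by a positive absolute constant. Consequently

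$$|R_{\mathcal A}-b_{\mathcal A}/(2n)|=O_P\{s^{1/2}(\epsilon^4+\epsilon n^{-1/2})\}.$$

The last term of (A10) is thus $o_P(|b_{\mathcal A}|/n+\epsilon^4+n^{-1/2})$. Under (4), the bound (A11) is $o_P(n^{-1/2})$ at $\lambda_n$.

Apply Lemma A4 in the direction $I_{\mathcal{AA}}^{-1/2}a$, and note that $\epsilon^4\leqslant2p^2/n^2+2/n$. This gives (5) with $Z_n=n^{1/2}a^{\mathrm T}I_{\mathcal{AA}}^{-1/2}(I\bar\xi)_{\mathcal A}$, which is asymptotically standard normal by Lyapunov's theorem.

When $p=o(n^{3/4})$, sufficiency of $|b_{\mathcal A}|=o(n^{1/2})$ is immediate. For necessity, take $a$ in the direction of $I_{\mathcal{AA}}^{-1/2}b_{\mathcal A}$. The shift in (5) is then at least a constant times $|b_{\mathcal A}|/n^{1/2}$, and it must tend to zero. □

*Proof of Theorem 3.* By Lemma A4 the condition number of $\hat I$ is $O_P(1)$, so Theorem 1 gives $N=O_P(p)$. Using cumulative sums over risk sets, forming $\hat I$ takes $O(np^2)$ operations and evaluating a gradient takes $O(np)$. Each knot requires one Cholesky update and a bounded number of triangular solves and matrix–vector products, costing $O(p^2)$. This proves (a).

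Choose $\lambda_n$ satisfying (3). By Theorem 2(a) and continuity, the piece immediately above $\lambda_n$ has support $\mathcal A$, and all earlier supports are contained in $\mathcal A$. For $\lambda\geqslant\lambda_n$ the path agrees with an $s$-dimensional instance of (A1), with $z=\beta^\circ_{\mathcal A}$ and $a_j=|\hat\beta^{\mathrm C}_j|^{-\gamma}$. Here $\max_{j\in\mathcal A}\big|a_j|z_j|^\gamma-1\big|=o_P(1)$. The bound proved for (A1) gives $m_*=O_P(s)$.

Lemma A3, applied to the true submodel, shows that $\hat\beta^{\mathrm O}$ exists with probability tending to one and that $\|X(\hat\beta^{\mathrm O}-\beta_0)\|_\infty=\tilde O(\epsilon)$. Its score equation and (A5) give

$$(\hat\beta^{\mathrm O}-\beta_0)_{\mathcal A}=I_{\mathcal{AA}}^{-1}(I\bar\xi)_{\mathcal A}+o_P(n^{-1/2}).\tag{A12}$$

Comparison with (A10) gives $|\beta^\circ-\hat\beta^{\mathrm O}|=O_P(\epsilon^2)$.

Since $\max_i|x_{i\mathcal A}|=\tilde O(s^{1/2})$, we have $\|X(\beta-\beta_0)\|_\infty=\tilde O(\epsilon)$ throughout the ball in $\mathbb R^{\mathcal A}$ with centre $\hat\beta^{\mathrm O}$ and radius $|\beta^\circ-\hat\beta^{\mathrm O}|$. The update in Step 4 fixes $\hat\beta^{\mathrm O}$, and by (A5) its derivative has norm $\tilde O(\epsilon)$ on that ball. Therefore

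$$|\hat\beta^{(m_*)}-\hat\beta^{\mathrm O}|=\tilde O(\epsilon^{k+2})=o_P(n^{-1/2}),$$

because $k\geqslant1$ and $c(k+2)>1$. By (A7) and (A12), all coordinates in $\mathcal A$ are nonzero with probability tending to one, and the required normal limit holds. □

*Proof of Theorem 4.* By (A5), (A6), (A12) and Theorem 3,

$$n^{-1}\nabla\ell(\hat\beta^{(m_*)})=-I\bar\xi+I_{\cdot\mathcal A}I_{\mathcal{AA}}^{-1}(I\bar\xi)_{\mathcal A}+o_P(n^{-1/2}).$$

By (A7) its maximum norm is $o_P(\tau_nn^{-1/2})$. Hence vertex $m_*$ passes the test with probability tending to one.

Every earlier vertex $\beta$ is supported on a proper subset of $\mathcal A$, so $v=\beta-\beta_0$ satisfies $|v|\geqslant\beta_*$. Put $r_n=\min(\beta_*,s^{-1/2}n^{-c/4})$. On the ball of radius $r_n$ about $\beta_0$ in $\mathbb R^{\mathcal A}$, (A5) shows that $n^{-1}\nabla^2\ell=I+o_P(1)$ uniformly. By convexity along the ray through $v$, with probability tending to one,

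$$n^{-1}v^{\mathrm T}\nabla\ell(\beta)/|v|\geqslant r_n/(2C_0)-|U_{\mathcal A}|$$

simultaneously for all such vertices. It follows that

$$n^{-1/2}\|\nabla\ell(\beta)\|_\infty\geqslant(2C_0)^{-1}\min\{\beta_*(n/s)^{1/2},\ n^{1/2-c/4}/s\}-O_P(1).$$

The first entry of the minimum dominates $\tau_n$ by assumption, and the second is at least a constant times $n^{c/4}$. Thus, with probability tending to one, no earlier vertex passes the test. □
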